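# On Uniform Recovery, Rank Deficiency, and the Limits of MUSIC

Claude

*Autonomous unpublished manuscript*

**Abstract**

This letter studies how many measurements Rank Aware Row Thresholding (RART), the rank deficient form of MUSIC, needs when one sensing matrix must work for every target. The targets have $k$ nonzero rows out of $n$, rank $r$, and orthogonalized coherence at least $\nu$. We assume $\nu\le 1/100$ and $C\log k\le r<k$. Sensing matrices are real with unit columns, any $k$ of which are independent. Every such matrix needs $\Omega(\min\{n,k^2/(\nu r)\})$ rows, although $O(k/\nu)$ Gaussian measurements suffice for a fixed target of rank $\log n$.

Suppose further that $k$ is large and $k^{1+1/a}\le n\le k^a$ for a fixed $a$. The lower bound is then sharp when $\nu r\le k/\log k$, and Gaussian matrices miss it by at least a factor of order $\log k$. No rank in the assumed range, even $k-1$, permits $O(k)$ rows, whereas $k+1$ rows suffice at rank $k$. Among matrices of coherence at most $\log^{-20}(n/k)$, the optimal order throughout the assumed range is
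$$\min\left\{n,\ \frac{k\log(n/k)}{\log\left(1+\frac{\nu r}{k}\log(n/k)\right)}\right\}.$$

*Keywords:* Compressed Sensing, Multiple Measurement Vectors, Rank Aware, Thresholding, MUSIC, Uniform Recovery, Lower Bounds

## 1. Introduction

At full row rank, MUSIC has two attractive properties. It uses very few measurements, and a single sensing matrix serves for all targets. Blanchard, Leedy and Wu [1] carried the first property over to rank deficient targets, provided the target is fixed before the sensing matrix is drawn.

In this letter we show that the two properties cannot be carried over together, however the sensing matrix is designed. We also construct matrices that meet our lower bounds in the ranges described below.

### 1.1. *Row-sparse Recovery and RART*

Let $A\in\mathbb R^{m\times n}$ have columns $A_i$. Let $X\in\mathbb R^{n\times r}$ have row support $S$ with $|S|=k$, and suppose its matrix of nonzero rows $X_{(S)}$ is in general position, meaning that any $r$ of its rows are independent.

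Given $Y=AX$, RART computes an orthonormal basis $U=\mathrm{orth}(Y)$ and selects the $k$ indices with the largest *scores* $\|A_i^*U\|_2^2$. It then solves a least squares problem on those indices [1, 3]. For $r=k$ this is discrete MUSIC. In that case it recovers every target from $m=k+1$ measurements if the columns have unit norm and any $k+1$ of them are independent [2].

For $r<k$, the guarantee in [1] is expressed through the *orthogonalized coherence*
$$\nu_X(A)=\frac{\min_{i\in S}\|A_i^*U\|_2^2}{\max_{i\in S}\|A_i^*U\|_2^2}.$$
It states that a fixed $X$ is recovered with probability $1-\epsilon$ from a Gaussian $A$ when
$$m\ge \frac{C}{\nu_X(A)}\,k\left(\frac{\log(n/\epsilon)}{r}+1\right). \tag{1}$$
Related average case results for thresholding and for rank aware pursuits appear in [4, 5].

### 1.2. *Uniform Recovery*

Some restriction on the targets is unavoidable, since a row can be made arbitrarily small. We use the restriction that already appears in (1).

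**Definition 1.1.** *A matrix $A$ is $(k,r,\nu)$-uniform if it has unit columns, any $k$ of its columns are independent, and RART recovers every $X$ as above with $\nu_X(A)\ge\nu$.*

Throughout we write
$$\lambda=\frac{\nu r}{k},\qquad \Lambda=\log\frac nk,\qquad \Psi=\frac{k\Lambda}{\log(1+\lambda\Lambda)},$$
and $\mu=\max_{i\ne j}|\langle A_i,A_j\rangle|$ is the coherence. The letters $c,C$ denote positive absolute constants, and $c_a,C_a$ may depend on $a$. Unmarked vector norms are Euclidean. For a suitable absolute constant $C_0$, our lower bounds assume
$$0<\nu\le\tfrac1{100},\qquad C_0\log k\le r<k<n. \tag{2}$$
Several results also assume, for a fixed $a>1$, that
$$k^{1+1/a}\le n\le k^a,\qquad k\ge k_0(a). \tag{3}$$

The first main result is Theorem 2.4. Under (2), every uniform matrix satisfies
$$m\ge c\min\left\{n,\frac{k^2}{\nu r}\right\}. \tag{4}$$
In (1) the rank divides a logarithm, while in (4) it divides a second factor of $k$. Under (2) and (3), the full picture is as follows, with constants depending on $a$.

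| Sensing matrices | Rows needed for uniform recovery |
|---|---|
| All, when $\nu r\le k/\log k$ | $\Theta(\min\{n,k^2/(\nu r)\})$ |
| All, at any rank in (2) | $\Omega(k\Lambda^{1/20})$ and $O(\Psi)$ |
| Coherence at most $\Lambda^{-20}$, at any rank in (2) | $\Theta(\min\{n,\Psi\})$ |
| Column-normalized Gaussian | $\Theta(k^2\Lambda/(\nu r))$ |

**Remark 1.2.** *Take $\nu=1/100$ and $r=k-1$ under (3). The best incoherent matrices need order $k\log k/\log\log k$ rows, and no matrix manages with $O(k)$. The loss of a single dimension therefore brings back a logarithmic penalty. There is no conflict with (1), because our unrecovered targets depend on $A$. They may be taken to have orthonormal columns, since RART sees only the column space.*

### 1.3. *Earlier Lower Bounds and Constructions*

Davies and Eldar [3] showed that identifying all rank $r$ targets requires $m\ge 2k-r+1$, whatever the decoder. The failure of MUSIC under rank deficiency motivated the augmented algorithms of [6, 7]. We know of no earlier bound for RART that applies to every sensing matrix and is superlinear in $k$ at all the ranks in (2).

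For a single measurement vector, quadratic lower bounds are known for deterministic $\ell_\infty/\ell_1$ sketches [8, 9], for linear decoders [10], and for uniform $\ell_\infty$ recovery from noisy Gaussian measurements [11]. These are the closest relatives of (4). They do not involve the rank, and they do not cover the orthogonalization in RART. The usual volume argument, as in [9], gives $k\Lambda/\log k$, which is only of order $k$ under (3).

We borrow several techniques. Lemma 2.3 combines a Welch-type trace argument with Maurey's sampling method [12]. The step-by-step Gaussian comparison in Lemma 3.2 is related to Zhai's central limit theorem [13] and to the Gaussian fixed point walk of [14]. The reweighting in Lemma 3.1 is in the spirit of outlier removal [15]. Our matrices have DeVore's sparsity pattern [16], and Kane and Nelson [17] used code-based patterns with random signs for dimension reduction.

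## 2. Worst Case Analysis of RART

In this section we assume (2) and set $\ell=r/(k-1)$. We first show that scores can be prescribed with considerable freedom. We then convert uniform recovery into an inequality for sparse vectors.

**Lemma 2.1.** *Let $E$ be a Euclidean space of dimension $k$, let $f_1,f_2\in E$ be orthonormal, and let $0<q_2\le\ell\le q_1\le1$. Write $u'$ for the component of $u$ orthogonal to $f_1,f_2$, and put*
$$Q(u)=q_1\langle u,f_1\rangle^2+q_2\langle u,f_2\rangle^2+\ell\|u'\|^2 .$$
*Given $k+1$ vectors in $E$, there is an orthogonal projection $P$ of rank $r$ on $E$ such that $0.9\,Q(u)\le\|Pu\|^2\le1.1\,Q(u)$ for each of them, and $\|Pu\|^2=Q(u)$ on $\mathrm{span}(f_1,f_2)$.*

*Proof.* Draw a uniformly random orthonormal system $v_1,\dots,v_r$ in $\{f_1,f_2\}^\perp$. If $r=k-1$, then $q_1=1$, and we draw only $v_2,\dots,v_r$ and set $v_1=0$. Let $P$ project onto the span of the orthonormal vectors
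$$\sqrt{q_1}f_1+\sqrt{1-q_1}\,v_1,\quad \sqrt{q_2}f_2+\sqrt{1-q_2}\,v_2,\quad v_3,\dots,v_r .$$
The claimed equality on $\mathrm{span}(f_1,f_2)$ is immediate.

Fix a small absolute constant $\eta$. By concentration on the sphere, a given $u$ satisfies
$$\langle u',v_1\rangle^2,\ \langle u',v_2\rangle^2\le\eta^2\ell\|u'\|^2,\qquad \Big|\sum_{l\ge3}\langle u',v_l\rangle^2-\ell\|u'\|^2\Big|\le\eta\ell\|u'\|^2,$$
except with probability $Ce^{-c\eta^2r}$. Expanding the squares then gives $|\|Pu\|^2-Q(u)|\le C\eta Q(u)$. Since $r\ge C_0\log k$, a union bound covers all $k+1$ vectors. □

Let $P_S$ be the orthogonal projection onto the range of the column submatrix $A_S$, and define
$$\beta=\max_{|S|=k,\ j\notin S}\|P_SA_j\| .$$

**Lemma 2.2.** *Suppose $A$ is $(k,r,\nu)$-uniform. Then $\beta^2\le\min\{1/2,\,8\lambda+\mu\}$. Moreover, every $k$-sparse $x$ with $x_j=0$ satisfies*
$$|\langle A_j,Ax\rangle|\le11\sqrt\nu\left(\sqrt\ell\,\|Ax\|+3\|x\|_\infty\right). \tag{5}$$

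*Proof.* Put $\kappa=2\sqrt\nu\le1/5$. Fix $|S|=k$ and $j\notin S$, and let $E=\mathrm{range}(A_S)$ and $z=P_SA_j$. Apply Lemma 2.1 to $z$ and the columns of $A_S$. We claim that
$$\min_{i\in S}Q(A_i)\ge\tfrac54\nu\max_{i\in S}Q(A_i)\quad\Longrightarrow\quad\|Pz\|^2\le\min_{i\in S}\|PA_i\|^2. \tag{6}$$
The hypothesis makes the ratio of the smallest to the largest score on $S$ strictly greater than $\nu$. If the conclusion failed, $j$ would strictly outscore an index of $S$. Both inequalities persist under small perturbations of the range of $P$ within $E$. Some such perturbation is the column space of $A_SX_{(S)}$ with $X_{(S)}$ in general position. RART fails on that target, a contradiction.

*Step 1: the coherence is small.* Take distinct $i,i'\in S$, write $G=A^*A$, and decompose $z=G_{ij}A_i+e$ with $e\perp A_i$. Suppose $e\ne0$. On $\mathrm{span}(A_i,z)$, the operator $A_iA_i^*-zz^*$ has trace $1-\|z\|^2$ and determinant $-\|e\|^2$. Let its eigenvalues be $-\alpha_-<0<\alpha_+$, with unit eigenvectors $f_1,f_2$ respectively.

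Choose $q_1=\ell$ and $q_2=2\nu\ell$. Then $Q$ takes values in $[2\nu\ell,\ell]$ on unit vectors. By (6), $Q(z)\le Q(A_i)$, which says that $\alpha_-\le2\nu\alpha_+$. Hence
$$\|e\|=\sqrt{\alpha_+\alpha_-}\le\frac{\sqrt{2\nu}}{1-2\nu}(1-\|z\|^2)\le\kappa(1-G_{ij}^2).$$
This also holds when $e=0$. It follows that
$$|G_{i'j}-G_{ii'}G_{ij}|=|\langle A_{i'}-G_{ii'}A_i,e\rangle|\le\kappa\sqrt{1-G_{ii'}^2}\sqrt{1-G_{ij}^2}.$$
The three indices were arbitrary. Thus every angle of a spherical triangle formed by three columns has cosine at most $\kappa$ in modulus. The spherical law of cosines for angles gives
$$\mu\le\frac{\kappa+\kappa^2}{1-\kappa^2}\le\frac54\kappa\le\frac14 .$$

*Step 2: one direction of the signal space.* Let $y\in E$ and $i\in S$, and put $y'=y-\langle y,A_i\rangle A_i$. If $y'\neq0$, choose
$$f_1=\frac{y'}{\|y'\|},\quad f_2=A_i,\quad q_1=\frac{\ell}{\max\{\ell,\|A_S^*f_1\|_\infty^2\}},\quad q_2=3\nu\ell .$$
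On the columns of $A_S$, the form $Q$ takes values in $[3\nu\ell,2\ell]$. So (6) gives $0.9\,q_1\langle A_j,f_1\rangle^2\le3\nu\ell$, and therefore
$$|\langle A_j,y'\rangle|\le\kappa\max\{\sqrt\ell\,\|y'\|,\|A_S^*y'\|_\infty\}.$$
Now $\|A_S^*y'\|_\infty\le(1+\mu)\|A_S^*y\|_\infty$ and $|\langle A_j,y-y'\rangle|\le\mu\|A_S^*y\|_\infty$. Using Step 1, we obtain
$$|\langle A_j,y\rangle|\le\kappa\sqrt\ell\,\|y\|+\tfrac52\kappa\|A_S^*y\|_\infty. \tag{7}$$
For $y=z$ this reads $\|z\|^2\le\kappa\sqrt\ell\|z\|+\frac52\kappa\mu$. Thus $\|z\|^2\le\kappa^2\ell+5\kappa\mu\le4\nu\ell+\mu$, which proves both bounds on $\beta$.

*Step 3: removing the last term of (7).* Let $D(x)=\sqrt\ell\|Ax\|+3\|x\|_\infty$. Let $H$ be the supremum of $|\langle A_j,Ax\rangle|/D(x)$ over all $j$ and all nonzero $k$-sparse $x$ with $x_j=0$. It is finite.

Setting one coordinate of $x$ to zero increases $D(x)$ by a factor of at most $4/3$. So for every $i$,
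$$|\langle A_i,Ax\rangle|\le|x_i|+\tfrac43HD(x)\le\left(\tfrac13+\tfrac43H\right)D(x).$$
Substituting in (7) gives $H\le\frac{11}6\kappa+\frac23H$. Hence $H\le11\sqrt\nu$. □

To test (5), we express one column through the others and then sparsify the expression.

**Lemma 2.3.** *Let $A\in\mathbb R^{m\times n}$ have unit columns.*

*(a) If $p$ is a probability vector with $\max_ip_i\le1/(2m)$, there are an index $j$ and a vector $v$ with $v_j=0$ such that $A_j=\sum_ip_iv_iA_i$ and $\sum_ip_iv_i^2\le2m$.*

*(b) For $w\in\mathbb R^n$ and an integer $N\ge1$, there is a random $N$-sparse $x$, supported within the support of $w$, such that*
$$\mathbb Ex=w,\qquad\|x\|_\infty\le\|w\|_\infty+\frac{2\|w\|_1}N,\qquad\mathbb E\|A(x-w)\|^2\le\frac{\|w\|_1^2}N .$$

*Proof.* (a) Restrict to the support of $p$. Let $\Pi$ project onto the row space of the matrix with columns $\sqrt{p_i}A_i$. Since $\operatorname{tr}\Pi\le m$, some $j$ has $\Pi_{jj}\le mp_j\le1/2$. The vector $u=e_j-(I-\Pi)e_j/(1-\Pi_{jj})$ satisfies
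$$u_j=0,\qquad\sum_iu_i\sqrt{p_i}A_i=\sqrt{p_j}A_j,\qquad\|u\|^2=\frac{\Pi_{jj}}{1-\Pi_{jj}}\le2mp_j .$$
Take $v_i=u_i/\sqrt{p_ip_j}$.

(b) Partition $[0,\|w\|_1]$ into consecutive intervals $I_i$ of lengths $|w_i|$. Also cut it into $N$ equal pieces, and choose an independent uniform point in each piece. Let $x_i$ be $\operatorname{sign}(w_i)\|w\|_1/N$ times the number of points in $I_i$. The mean and the bound on $\|x\|_\infty$ follow directly. The last bound holds because $Ax$ is a sum of $N$ independent vectors of norm $\|w\|_1/N$. □

**Theorem 2.4** (Quadratic Lower Bound)**.** *Under (2), every $(k,r,\nu)$-uniform matrix has $m\ge c\min\{n,k^2/(\nu r)\}$.*

*Proof.* We may assume $n\ge2m$. Lemma 2.3(a) with $p_i=1/n$ gives $A_j=Aw$, where $w_j=0$, $\|w\|_1\le\sqrt{2m}$ and $\|w\|_\infty\le\sqrt{2m/n}$. Draw $x$ from Lemma 2.3(b) with $N=k$. Taking expectations in (5) and using $m\ge k$,
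$$1\le11\sqrt\nu\left(\sqrt\ell\Big(1+\sqrt{\tfrac{2m}k}\Big)+3\sqrt{\tfrac{2m}n}+\frac{6\sqrt{2m}}k\right)\le C\left(\frac{\sqrt{\nu rm}}k+\sqrt{\frac mn}\right).$$
One of the last two terms is therefore bounded below by an absolute constant. □

## 3. Persistence of the Logarithmic Penalty

When $r$ is comparable to $k$, Theorem 2.4 gives only order $k/\nu$. The loss comes from the sampling error in Lemma 2.3(b). We now reduce that error by making it nearly Gaussian. Two copies of a nearly symmetric error can be coupled so that they almost cancel.

For a probability vector $p$ and $0<\epsilon\le1$, set
$$M=\sum_ip_iA_iA_i^*,\qquad B=B(p)=M+\frac\epsilon mI,\qquad b_i=B^{-1/2}A_i .$$
Call $p$ *$(h,\delta,f)$-spread* if some set $\mathcal G\subset\operatorname{supp}p$ of mass at least $1-f$ satisfies
$$\mathbb P\{i,i'\in\mathcal G,\ |\langle b_i,b_{i'}\rangle|>hm\}\le\delta$$
for independent $i,i'$ drawn from $p$.

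**Lemma 3.1.** *Let $A$ have unit columns, and let $1\le d\le m$ be an integer. There is a probability vector $p$ with the following properties.*

*(a) $\|b_i\|^2\le3m$ on the support of $p$, and $\max_ip_i\le\frac{3m}{2dn}(2/\epsilon)^{m/d}$.*

*(b) For all $h,\delta>0$, $p$ is $(h,\delta,f)$-spread with $f=\frac{6d}{h^2m}\log\left(2+\frac2{d\delta}\right)$.*

*(c) If $\mu\le(h\epsilon)^2/2$, then $p$ is $(h,\delta,0)$-spread with $\delta=2(h\epsilon)^{-2}\max_ip_i$.*

*Proof.* Let $p$ minimize $\Phi(p)=\log\det B(p)+d\log\|p\|^2$ over probability vectors.

(a) On the support of $p$, the partial derivatives $\|b_i\|^2+2dp_i/\|p\|^2$ are all equal. Their $p$-average is $\operatorname{tr}(B^{-1}M)+2d\le3m$. This bounds $\|b_i\|^2$ and gives $p_i\le\frac{3m}{2d}\|p\|^2$. For every probability vector, $(\epsilon/m)^m\le\det B\le(2/m)^m$. Comparing $p$ with the uniform vector therefore gives $n\|p\|^2\le(2/\epsilon)^{m/d}$.

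(b) Start with $\mathcal G=\operatorname{supp}p$. While some $j\in\mathcal G$ has a neighborhood $\{i\in\mathcal G:|\langle b_i,b_j\rangle|>hm\}$ of mass greater than $\delta$, remove that neighborhood. The final $\mathcal G$ satisfies the required probability bound.

The removed sets $N_l$ are disjoint and have masses $\delta_l>\delta$. Suppose their total mass is $f_0>0$. By (a), each $N_l$ has a unit vector $u_l$ with $\langle b_i,u_l\rangle^2\ge h^2m/3$ for $i\in N_l$. Draw $l_1,\dots,l_d$ independently with probabilities $\delta_l/f_0$, and define the probability vector
$$p'=p\mathbf 1_{\mathcal G}+\frac{f_0}d\sum_{t=1}^d\frac{p\mathbf 1_{N_{l_t}}}{\delta_{l_t}} .$$
The first two binomial moments give $\mathbb Ep'=p$ and $\mathbb E\|p'\|^2\le(1+1/(d\delta))\|p\|^2$.

Put $Z=B^{-1/2}B(p')B^{-1/2}$, and let $P$ project onto the span of the $u_{l_t}$. Then $\mathbb E\operatorname{tr}Z=m$ and $\operatorname{tr}(PZ)\ge f_0h^2m/3$. For positive definite $R$ we have $\log\det Z\le\operatorname{tr}(RZ)-m-\log\det R$. Taking $R=I-P/2$ and applying Jensen's inequality,
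$$0\le\mathbb E\Phi(p')-\Phi(p)\le-\frac{f_0h^2m}6+d\log2+d\log\Big(1+\frac1{d\delta}\Big).$$
Thus $f_0\le f$.

(c) Fix $i$ and put $u=(\epsilon/m)B^{-1}A_i$, so that $\|u\|\le1$. Suppose $s$ indices $i'$ satisfy $|\langle b_i,b_{i'}\rangle|>hm$, or equivalently $|\langle u,A_{i'}\rangle|>h\epsilon$. Summing these columns with suitable signs gives $(sh\epsilon)^2\le s+s^2\mu$. Hence $s\le2(h\epsilon)^{-2}$. □

**Lemma 3.2.** *Let $A$ have unit columns, with $m\ge k\ge4$ and $\beta^2\le1/2$. Let $p$ be $(h,\delta,f)$-spread with $f\le1$, $\max_ip_i\le1/(2m)$, and $\|b_i\|^2\le3m$ on its support. If $m/k\le\gamma\le1/h\le\sqrt k$, then*
$$\beta^2\gamma\sigma\ge c,\qquad\text{where}\quad\sigma=e^{-ck\gamma/m}+\sqrt{\epsilon+f+\gamma^3h+m\delta e^\gamma}.$$

*Proof.* Take $j,v$ from Lemma 2.3(a), and set
$$N=\lfloor k/4\rfloor,\qquad\tau^2=\frac\gamma{12m},\qquad L=\sqrt{m/\sigma}.$$
Let $\omega_i=v_i/L$ if $i\in\mathcal G$ and $|v_i|\le L$, and let $\omega_i=0$ otherwise. Draw $i$ from $p$. If $i\in\mathcal G$, let $\xi=\pm A_i$ with a random sign of mean $\omega_i$. Otherwise let $\xi=0$.

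Write $\bar\xi=\mathbb E\xi$ and $\zeta=\xi-\bar\xi$. Both $\operatorname{Cov}\zeta$ and $\bar\xi\bar\xi^*$ are at most $M$ in the semidefinite order. We use the norm $\|y\|_T=\|Ty\|$, where $T=(I+kM)^{-1/2}$, and the associated 1-Wasserstein distance $W$. Note that $\|TB^{1/2}\|^2\le2/k$ in operator norm.

*Step 1: one summand is nearly Gaussian.* Let $\eta=\tau B^{-1/2}\zeta$, and let $\eta'$ be an independent copy. Since $\|B^{-1/2}\bar\xi\|\le1$, we have $\|\eta\|^2\le\gamma$. Also $\Sigma=\operatorname{Cov}\eta\preceq\tau^2I$, so $\mathbb E\langle\eta,\eta'\rangle^2\le\gamma^2/m$. Outside an event of probability at most $\delta$,
$$|\langle\eta,\eta'\rangle|\le\tau^2(hm+2\sqrt{3m}+1)\le\gamma h\le1 .$$
The function $R(t)=e^t-1-t-t^2/2$ satisfies $|R(t)|\le|t|^3$ for $|t|\le1$, and $|R(t)|\le e^{|t|}$ for all $t$. Therefore
$$\mathbb ER(\langle\eta,\eta'\rangle)\le\gamma^3h/m+\delta e^\gamma .$$
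For a centered Gaussian $\eta_G$ with covariance $\Sigma$, the corresponding expectation is
$$\det(I-\Sigma^2)^{-1/2}-1-\tfrac12\operatorname{tr}\Sigma^2\le C\gamma^4/m^2\le C\gamma^3h/m .$$

Adding $\eta$ to an independent standard Gaussian gives a law with density $\phi(x)=\mathbb E\exp(\langle x,\eta\rangle-\|\eta\|^2/2)$ relative to Gaussian measure. The Hermite component of $\phi$ of degree $l$ is determined by $\mathbb E\eta^{\otimes l}$, and its squared norm is $\mathbb E\langle\eta,\eta'\rangle^l/l!$. The density $\phi_G$ obtained from $\eta_G$ has the same components through degree two. Thus, in $L^2$ of Gaussian measure,
$$\|\phi-\phi_G\|^2\le C(\gamma^3h+m\delta e^\gamma)/m .$$

Let $g\sim\mathcal N(0,B)$ and $\zeta_G\sim\mathcal N(0,\operatorname{Cov}\zeta)$, with all summands independent. By the Gaussian Poincaré inequality, a function of $g$ that is 1-Lipschitz for $\|\cdot\|_T$ has variance at most $2/k$. Cauchy–Schwarz and Kantorovich duality now give
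$$W(g+\tau\zeta,\ g+\tau\zeta_G)\le\Delta:=\frac Ck\sqrt{\gamma^3h+m\delta e^\gamma}. \tag{8}$$

*Step 2: two sums cancel.* Let $u\sim\mathcal N(0,B-\operatorname{Cov}\zeta)$. Its covariance is
$$\frac\epsilon mI+\sum_{i\notin\mathcal G}p_iA_iA_i^*+\bar\xi\bar\xi^*,$$
so $\mathbb E\|u\|_T^2\le\epsilon+f+1/k$. Put $\rho=(1+\tau^2)^{-1/2}$. Then $\rho(g+\tau\zeta_G+\tau u)$ has the law of $g$.

The random map $y\mapsto\rho(y+\tau\zeta+\tau u)$ does not increase $W$. By (8), it moves the law of $g$ by at most $\Delta$. Applying it $N$ times with independent copies of $\zeta$ and $u$, and writing $c_t=\tau\rho^t$, we get
$$W\Big(\rho^Ng+\sum_{t=1}^Nc_t(\zeta_t+u_t),\ g\Big)\le N\Delta .$$
Here $\sum c_t^2\le1$, $\rho^N\le e^{-ck\gamma/m}$ and $\mathbb E\|g\|_T\le\sqrt2$. Since $1/k\le\gamma^3h$, the sum $V=\sum c_t\zeta_t$ satisfies $W(V,g)\le C\sigma$.

The law of $g$ is symmetric, so $W(V,-V)\le C\sigma$. We can therefore couple two copies $(\xi_t),(\xi_t')$ of the whole sequence so that $\mathbb E\|V+V'\|_T\le C\sigma$. Because $k\gamma\ge m$, we also have $\sum c_t\ge c/\tau$. Define a $2N$-sparse coefficient vector $x^{(1)}$ by collecting the terms of
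$$Ax^{(1)}=\frac{L}{2\sum c_t}\sum_{t=1}^Nc_t(\xi_t+\xi_t').$$
Then $\mathbb Ex^{(1)}_i=Lp_i\omega_i$. The error $z=Ax^{(1)}-L\bar\xi$ has mean zero and satisfies
$$\mathbb E\|z\|_T\le CL\tau\sigma\le C\sqrt{\gamma\sigma}.$$

*Step 3: returning to the Euclidean norm.* Given $z$, put $\theta=kT^2z$, draw new independent indices $i_1,\dots,i_N$ from $p$, and set
$$x^{(2)}=\frac1N\sum_{t=1}^N\langle\theta,A_{i_t}\rangle e_{i_t}.$$
Conditionally on $z$, the vector $Ax^{(2)}$ has mean $M\theta=z-T^2z$ and total variance at most $\theta^*M\theta/N\le C\|z\|_T^2$. Hence $\mathbb E\|z-Ax^{(2)}\|\le C\sqrt{\gamma\sigma}$. Moreover $\mathbb Ex^{(2)}=0$, since $\mathbb Ez=0$.

The coefficients omitted so far are $w_i=p_i(v_i-L\omega_i)$. They satisfy $\|w\|_1\le2m/L+\sqrt{2mf}$. Lemma 2.3(b) gives an $N$-sparse $x^{(3)}$ with mean $w$ and
$$\mathbb E\|A(x^{(3)}-w)\|\le C\sqrt{m(\sigma+f)/k}\le C\sqrt{\gamma\sigma}.$$

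Now $x=x^{(1)}-x^{(2)}+x^{(3)}$ is $k$-sparse, with $\mathbb Ex_j=0$, $\mathbb EAx=A_j$ and $\mathbb E\|Ax-A_j\|\le C\sqrt{\gamma\sigma}$. The vector $y=Ax-x_jA_j$ satisfies $|\langle y,A_j\rangle|\le\beta\|y\|$. Its component orthogonal to $A_j$ has norm at most $\|Ax-A_j\|$. Therefore
$$1=\mathbb E\langle y,A_j\rangle\le\frac\beta{\sqrt{1-\beta^2}}\,\mathbb E\|Ax-A_j\|\le C\beta\sqrt{\gamma\sigma}.\qquad\square$$

**Theorem 3.3** (Logarithmic Lower Bounds)**.** *Assume (2), $n\le k^a$ and $k\ge k_0(a)$. Every $(k,r,\nu)$-uniform matrix has $m\ge ck\Lambda^{1/20}$. If in addition $\mu\le\Lambda^{-20}$, then $m\ge c\min\{n,\Psi\}$.*

*Proof.* If $\Lambda$ is bounded by an absolute constant, both claims follow from $m\ge k$ and Theorem 2.4. So let $\Lambda$ be large. In both parts we take $\epsilon=\gamma^{-3}$ and $h=\gamma^{-6}$ with $\gamma\le\Lambda\le a\log k$. This ensures $1/h\le\sqrt k$. Lemma 2.2 supplies $\beta^2\le1/2$.

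For the first claim, suppose $m\le k\Lambda^{1/20}$. Choose
$$\gamma=\Lambda^{1/18},\qquad d=\lceil m\gamma^{-16}\rceil,\qquad\delta=e^{-2\gamma}/m .$$
Lemma 3.1(a) gives $\log(2m\max_ip_i)\le-\gamma^{18}+C\gamma^{16}\log\gamma<0$, and Lemma 3.1(b) gives $f\le C\gamma^{-3}$. Since $k\gamma/m\ge\gamma^{1/10}$, Lemma 3.2 yields
$$c\le\gamma e^{-c\gamma^{1/10}}+C\gamma^{-1/2}.$$
This is false for large $\Lambda$.

For the second claim, Theorem 2.4 suffices when $\lambda\Lambda\le1$, because then $\Psi\le2k/\lambda$. Let $\lambda\Lambda>1$, and choose $\gamma=\Lambda/4$ and $d=m$. We may assume $m\le k\gamma$, as otherwise $m\ge c\Psi$ already.

By Lemma 3.1(a) and (c), we have $\max_ip_i\le3\gamma^3/n\le1/(2m)$, and we may take $f=0$ and $\delta=6\gamma^{21}/n$. Then $m\delta e^\gamma\le6\gamma^{22}e^{-3\gamma}$, so $\sigma\le e^{-ck\gamma/m}+C\gamma^{-3/2}$. For large $\gamma$, Lemmas 3.2 and 2.2 give
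$$c\le\beta^2\gamma e^{-ck\gamma/m}\le C\lambda\Lambda\,e^{-ck\gamma/m}.$$
Taking logarithms gives $m\ge c\Psi$. □

## 4. Attaining the Bounds

We begin with a sufficient condition that nearly reverses Lemma 2.2.

**Lemma 4.1.** *Let $1\le r<k<n$ and $0<\nu\le1$. If $A$ has unit columns and $\beta^2\le\lambda/8$, then $A$ is $(k,r,\nu)$-uniform.*

*Proof.* Any $k$ columns are independent, since $\beta<1$. Let $\alpha_1\le\dots\le\alpha_k$ be the eigenvalues of $A_S^*A_S$. Its trace is $k$, and the diagonal entries of its inverse are at most $1/(1-\beta^2)$. Hence
$$\sum_l(\alpha_l+\alpha_l^{-1}-2)\le2k\beta^2\le r/4 .$$
Each summand is nonnegative and at least $3/4-\alpha_l$. So $\alpha_1+\dots+\alpha_r\ge r/2$.

The columns of $U$ lie in the range of $A_S$, so the scores on $S$ sum to at least $r/2$. If $\nu_X(A)\ge\nu$, each of these scores is at least $\lambda/2$. Every score outside $S$ is at most $\beta^2<\lambda/2$. □

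Let $q$ be prime, let $m=q^2\ge k$, and let $D=\lceil2a\rceil$. For $n\le k^a$, choose $n$ distinct polynomials $F_i$ over $\mathbb F_q$ of degree less than $D$. Index the rows by $\mathbb F_q^2$. Column $i$ of $\tilde A$ is supported on the graph of $F_i$, where its entries are independent and uniform on $[q^{-1/2},2q^{-1/2}]$. The columns are independent of one another.

The column norms lie in $[1,2]$, and distinct columns have inner product at most $\mu_0=4D/q$. Let $A$ be $\tilde A$ with its columns normalized.

**Lemma 4.2.** *Assume (3) and $m\ge C_ak$. There is $\sigma_0\ge c_ae^{-C_ak\Lambda/m}$ such that, with probability at least $1-2^{-k}$, every $k$-sparse $x$ satisfies $\|\tilde Ax\|\ge\sigma_0\|x\|_1/\sqrt k$.*

*Proof.* Let $\|x\|_1=1$ and $s=\lfloor q/(16D)\rfloor\ge q/(32D)$. Let $J$ index the $\min\{s,k\}$ largest entries of $x$ in modulus.

Suppose first that $\|x_J\|_1\ge1/2$. For $z=\operatorname{sign}(x_J)$ we have $\langle\tilde Ax,\tilde Az\rangle\ge1/2-\mu_0s\ge1/4$ and $\|\tilde Az\|^2\le5k$. Thus $\|\tilde Ax\|\ge1/(9\sqrt k)$ for every draw.

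Otherwise, $y=|x|\mathbf 1_{J^c}$ has $\|y\|_1\ge1/2$ and $\|y\|_\infty\le1/s$. For a row $t$, let $L_t$ be the sum of $y_i$ over the columns whose graphs contain $t$. Two graphs share fewer than $D$ points, so
$$\sum_tL_t\ge q/2,\qquad\sum_tL_t^2\le q\|y\|^2+D\le33D .$$
The rows with $L_t\ge1/(4q)$ have total load at least $q/4$. By Cauchy–Schwarz, there are at least $m/(528D)$ of them.

The columns in the support of $x$ have at most $qk$ nonzero entries in total. Hence at least half of these rows meet no more than $C_ak/q$ such columns. Another application of Cauchy–Schwarz shows that $m_1=\lceil m/(1056D)\rceil$ coordinates of $\tilde Ax$ have variance at least $c_a/(mk)$.

These coordinates are independent and log-concave. A log-concave density on the line with variance $v$ is bounded by $v^{-1/2}$ [18]. The volume formula for a Euclidean ball in $\mathbb R^{m_1}$ therefore gives
$$\mathbb P\{\|\tilde Ax\|\le2\sigma_0/\sqrt k\}\le(K_a\sigma_0)^{m_1},$$
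where $K_a\ge3$ depends only on $a$.

The vectors in this second case have an $\ell_1$ net, chosen from among themselves, of mesh $\sigma_0/(2\sqrt k)$ and size at most $(5n\sqrt k/\sigma_0)^k$. Since $m_1\ge2k$, the displayed event occurs for some net point with probability at most $(5n\sqrt k)^k(K_a^2\sigma_0)^{m_1/2}$. This equals $2^{-k}$ for
$$\sigma_0=K_a^{-2}(10n\sqrt k)^{-2k/m_1}\le1/9,$$
which has the stated size by (3). The inequality $\|\tilde A(x-x')\|\le2\|x-x'\|_1$ extends the bound from the net. □

**Theorem 4.3** (Uniform RART Recovery)**.** *Assume (3), $1\le r<k$ and $0<\nu\le1$. There is a $(k,r,\nu)$-uniform matrix with $m\le\min\{n,C_a\Psi\}$ and $\mu\le\Lambda^{-20}$.*

*Proof.* The identity matrix handles $m=n$. For the other bound, let $K$ be a large constant depending on $a$, and choose the prime $q$ with $K\Psi\le q^2\le 4K\Psi$. Since $\Psi\ge k/\lambda\ge k$, Lemma 4.2 applies. Also $\mu\le\mu_0\le4D/\sqrt k\le\Lambda^{-20}$.

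If $x$ is $k$-sparse and $x_j=0$, then $|\langle A_j,\tilde Ax\rangle|\le\mu_0\|x\|_1\le\mu_0\sqrt k\,\|\tilde Ax\|/\sigma_0$. With $t=\lambda\Lambda$, this gives
$$\beta^2\le C_a\frac kme^{C_ak\Lambda/m}\le\frac{C_a\lambda}K\cdot\frac{\log(1+t)}t\,(1+t)^{C_a/K}.$$
Since $\sqrt{1+t}\,\log(1+t)\le t$, the right side is at most $\lambda/8$ for large $K$. Now apply Lemma 4.1. □

Theorems 2.4, 3.3 and 4.3 prove the first three rows of the table. For the first row, note that $\Psi\le C_ak^2/(\nu r)$ when $\nu r\le k/\log k$. The remaining row concerns the ensemble of [1], with its columns normalized.

**Proposition 4.4.** *Assume (2) and (3), and let the columns of $A$ be independent and uniform on the unit sphere. With probability tending to one as $k\to\infty$, $A$ is $(k,r,\nu)$-uniform if $m\ge C_ak^2\Lambda/(\nu r)$, and it is not if $m\le c_ak^2\Lambda/(\nu r)$.*

*Proof.* For fixed $S$, $j\notin S$ and $t\ge k$, concentration on the sphere gives $\mathbb P\{\|P_SA_j\|^2>Ct/m\}\le e^{-t}$. A union bound gives $\beta^2\le Ck\log n/m$ with probability at least $1-1/n$. Lemma 4.1 then proves the first claim.

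For the second claim we may assume $m\ge k$. Fix $j$, and let $S$ index the $k$ other columns most correlated with $A_j$. Let $x_i=\operatorname{sign}\langle A_i,A_j\rangle$ on $S$, and let $x_i=0$ elsewhere. Each correlation exceeds $c\sqrt{\Lambda/m}$ in modulus with probability at least $2k/n$. So with probability tending to one,
$$\Gamma:=\langle A_j,Ax\rangle\ge ck\sqrt{\Lambda/m}.$$
Conditionally on the correlations, the components of the columns orthogonal to $A_j$ are independent and rotation invariant in $A_j^\perp$. Chebyshev's inequality gives $\|Ax\|^2\le\Gamma^2+2k$ with probability tending to one.

If $A$ is $(k,r,\nu)$-uniform, then $\beta^2\le1/2$ forces $\Gamma^2\le2k$, and hence $\|Ax\|\le2\sqrt k$. Now (5) gives $\Gamma\le C\sqrt{\nu r}$. Thus $m\ge ck^2\Lambda/(\nu r)$. □

## 5. Conclusion

The guarantee (1) depends essentially on fixing the target before the sensing matrix. Under (2) and (3), a guarantee for all targets costs a further factor of order $k$ for Gaussian matrices at rank comparable to $\log n$. Better design saves a logarithm, and for $\nu r\le k/\log k$ it can save no more, until $m$ reaches order $n$. Even at rank $k-1$, no design restores the linear number of measurements available to MUSIC at full rank.

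Some cases remain open. For $\nu r>k/\log k$, our matching lower bound assumes small coherence, and without that assumption a gap remains between Theorems 3.3 and 4.3. We have not determined the optimal order for superpolynomial $n$. Our lower bounds also do not cover $r<C_0\log k$ or $\nu>1/100$.
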